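# What Does Indivisibility Cost? Weighted Envy-free Rounding with Subsidy for Additive Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the division of indivisible goods and chores among $n$ agents with additive valuations and arbitrary positive entitlements. Klein Elmalem et al. showed that, for goods and integer entitlements, *some* **weighted envy-free (WEF)** outcome can be reached with a subsidy independent of the number of items.

We show that *every* WEF outcome of the divisible problem can be matched at such a cost. Given a fractional WEF outcome, we compute in polynomial time an integral, exactly WEF outcome in which no agent is worse off. The extra subsidy is at most $4n^2\omega^2V$, where $\omega$ is the total entitlement divided by the smallest one, and $V$ bounds the absolute item values and their differences.

For every fixed $n$, we reduce the extra subsidy to $O(\omega V)$, which is optimal up to a constant factor for every entitlement vector. When $n$ grows, $\Omega(n^2V)$ can be necessary even with equal entitlements.

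## 1 Introduction

When heirs or partners own unequal shares of an estate, it is natural to compare what they receive per share. An outcome, consisting of bundles $X_i$ and subsidies $p_i\ge0$, is *weighted envy-free (WEF)* if

$$\frac{v_i(X_i)+p_i}{w_i}\ge\frac{v_i(X_j)+p_j}{w_j}\qquad\text{for all agents } i,j.$$

Here $v_i$ is the valuation of agent $i$ and $w_i$ is her weight. Write $W$ for the total weight, $w_{\min}$ for the smallest weight, and $\omega=W/w_{\min}$.

The main theorem of Klein Elmalem et al. (2025, Theorem 5.9 and Lemma 5.10) concerns additive goods of value at most $V$ and integer weights. It gives a polynomial-time algorithm for a WEF outcome with total subsidy at most $(W-w_{\min})V/\gcd(\mathbf w)$, whatever the number $m$ of items. However, other fair outcomes may be far better for the agents.

**Example 1.1 (Iterated matching wastes value).** Two agents have weight 1, and $m$ is even. Agent 1 values each of the first $m-1$ items at 1, agent 2 values the last item at 1, and all other values are 0. Giving each item to the agent who wants it is envy-free. The algorithm of Klein Elmalem et al. gives each agent $m/2$ items, so agent 1 loses at least $m/2-1$ in item value.

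If items were divisible, the WEF outcomes would form a polyhedron, and we could choose the most desirable one for a given budget by linear programming. We ask how much more money is needed to do equally well with indivisible items. Rounding only the shared items does not work.

**Example 1.2 (One shared item forces many others to move).** Three agents have weights $1,2,3$. They value an item $o$ at $3,2,1$, respectively, and each of $k$ further items at $1,1,1+\frac1{2k}$. Split $o$ equally between agents 1 and 2, and give the rest to agent 2. With subsidies $\big(\frac{k-1}2,0,\frac{3(k+1)}2\big)$, this is WEF.

Adding the WEF conditions of two agents $i,j$ gives
$$\frac{(v_i-v_j)(X_i)}{w_i}\ge\frac{(v_i-v_j)(X_j)}{w_j}.$$
In an integral outcome, the cases with $i=1$ force agent 1 to hold $o$. The case $(i,j)=(3,2)$ then gives $|X_3|/3\ge|X_2|/2$. So agent 2 must give up at least $3k/5$ of the other items, however much money is available.

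### 1.1 Our Results

Our theorems assume additive valuations. Item values may have either sign, and weights may be any positive reals. An outcome *dominates* another if every agent's utility, including subsidy, is at least as high in it.

For *any number of agents*, every fractional WEF outcome is dominated by an integral WEF outcome whose total subsidy is larger by at most $4n^2\omega^2V$. The integral outcome can be computed in polynomial time (Theorem 3.5). The main tool is a *buy-back offer*: everybody may sell a few items at each agent's prices. An agent can then give up her fractional pieces, and is paid only what the others could have earned as well.

For a *fixed number of agents*, the extra subsidy drops to $c_n\omega V$, where $c_n$ is a very large constant depending only on $n$ (Theorem 4.3). This order is optimal for every weight vector.

As *consequences*, we approximate the best WEF outcome for any budget within an additive error independent of $m$. We also convert any approximately WEF allocation of goods into an exactly WEF outcome that dominates it (Section 5).

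**Table 1.** Worst-case subsidy for additive valuations. The last two rows count the subsidy added to that of the given outcome.

| Guarantee | Setting | Lower bound | Upper bound |
|---|---|---|---|
| Some WEF outcome (Klein Elmalem et al.) | Goods, integer weights | $(\omega-1)V$ | $\frac{W-w_{\min}}{\gcd(\mathbf w)}V$ |
| WEF and dominates any given fractional WEF outcome | Goods and chores, any weights | $\frac{n(n-2)}{48}V$ for equal weights and even $n$ [Theorem 3.1] | $4n^2\omega^2V$ [Theorem 3.5] |
| The same | The same, with $n$ fixed | $(\omega-1)V$ | $c_n\omega V$ [Theorem 4.3] |

Splitting every item in proportion to the weights is WEF without subsidy, so our theorems also bound the subsidy needed for bare existence. For fixed $n$, our bound is at most a constant multiple of the gcd bound, and it can be arbitrarily smaller, as with weights $(k,k+1)$. For many agents with small integer weights, the gcd bound is the smaller one. Theorem 3.1 shows that it cannot hold for the stronger guarantee.

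### 1.2 Related Work

**Equal entitlements.** Halpern and Shah (2019) characterized the allocations that subsidies can make envy-free. Brustle et al. (2020) proved that a total of $(n-1)V$ suffices for additive goods, and Lu, Mackenzie and Suzuki (2026) extended this to goods and chores. Kawase et al. (2024) turn any allocation that is envy-free up to one item into an envy-free outcome with subsidy $n(n-1)V/2$. They permute bundles, which fails for unequal weights (Klein Elmalem et al., 2025, Example 1.1).

**Payments and welfare.** Narayan, Suzuki and Vetta (2021) combine envy-freeness with a fraction of the optimal welfare, for equal weights. For utilitarian welfare, they show that payments may have to grow with $m$. Our benchmark is instead the best *fair* outcome for a given budget.

**Different entitlements.** Chakraborty et al. (2021, 2022) introduced relaxations of WEF up to one item. Panchapakesan and Vaish (2026) show that, for two agents with goods and chores, some allocation is WEF up to one transfer and can also be made WEF by subsidies. Garg, Sharma and Wu (2026) give tight subsidy bounds for weighted proportionality. We know of no earlier bound independent of $m$ for dominating an arbitrary fractional WEF outcome.

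**Techniques.** We often move an equal amount of weight around a cycle. This is the *fractional rotation* used by Conitzer et al. (2021) to make approximately incentive-compatible mechanisms exact. A similar exchange appears in Proposition 5.3 of Klein Elmalem et al. Rotation alone produces fractional bundles, and the buy-back offers are what make it compatible with integrality. Lemma 3.2 is an iterated rounding argument in the style of Beck and Fiala (1981).

## 2 Model

**Agents and valuations.** There is a set $N$ of $n\ge2$ agents and a set $M$ of $m$ items. Let $V>0$ be the length of an interval that contains $0$ and all item values. Thus
$$|v_i(o)|\le V\qquad\text{and}\qquad |v_i(o)-v_j(o)|\le V.$$
For goods, $V$ can be taken to be the largest item value.

We identify sets of items with their indicator vectors. For $z\in\mathbb R^M_{\ge0}$, write $v_i(z)=\sum_o v_i(o)z(o)$ and $|z|=\sum_o z(o)$. Running times refer to rational input in binary. The existence statements hold for real input.

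**Entitlements.** Write $w(S)=\sum_{i\in S}w_i$, and put
$$R=n\sum_{k\in N}\frac1{w_k}.$$
Then $\omega\ge2$ and $WR\le n^2\omega$.

**Outcomes.** A *fractional outcome* $(x,p)$ consists of vectors $x_i\ge0$ with $\sum_i x_i=\mathbf 1$ and subsidies $p_i\ge0$. It is *integral* if every $x_i$ is a set. The utility of agent $i$ is $v_i(x_i)+p_i$. Put
$$U_i=\max_{j\in N}\frac{v_i(x_j)+p_j}{w_j}.$$
The outcome is *$\varepsilon$-WEF* if $(v_i(x_i)+p_i)/w_i\ge U_i-\varepsilon$ for all $i$. The case $\varepsilon=0$ is WEF.

By additivity, we may combine WEF outcomes on disjoint sets of items, by uniting bundles and adding subsidies. The result is again WEF.

**Envy.** Given bundles $X_j$ and real payments $\pi_j$, define
$$\operatorname{cost}(i,j)=\frac{v_i(X_j)+\pi_j}{w_j}-\frac{v_i(X_i)+\pi_i}{w_i}.$$
The cost of a path or cycle is the sum over its arcs. On a cycle $C$, write $j^-$ and $j^+$ for the predecessor and successor of $j$. The payments cancel around a cycle, so
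$$\operatorname{cost}(C)=\sum_{j\in C}\frac{v_{j^-}(X_j)-v_j(X_j)}{w_j}.\tag{1}$$

We use the longest-path payments of Halpern and Shah and of Klein Elmalem et al. in the following form. Part (b) goes back to Brustle et al.

**Lemma 2.1.** *Suppose no cycle within $S\subseteq N$ has positive cost, and let $e_j\ge0$ for $j\in S$. Let $\ell_i$ be the maximum of $\operatorname{cost}(P)+e_j$ over all $j\in S$ and all simple paths $P$ from $i$ to $j$ within $S$, including the trivial path. Then $\ell_i\ge e_i$, and the payments $\pi_i+w_i\ell_i$ leave no envy within $S$. They can be computed in polynomial time. Moreover:*

*(a) If $\operatorname{cost}(i,j)\le e_i$ for all $i,j\in S$, then $\ell_i\le\sum_{j\in S}e_j$.*

*(b) If all $e_j=0$ and all arcs within $S$ cost at least $-\gamma$, where $\gamma\ge0$, then $\ell_i\le\gamma$.*

*Proof.* Without positive cycles, maximizing over walks gives the same value. Hence $\ell_i\ge\operatorname{cost}(i,j)+\ell_j$, which is the WEF condition, and the Bellman–Ford algorithm computes $\ell$. For (a), a simple path visits each agent at most once. For (b), one more arc closes a nontrivial path into a cycle, whose cost is at most 0. ∎

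## 3 Any Number of Agents

We begin with lower bounds. For every weight vector, Klein Elmalem et al. (2025, Theorem 5.2) give one-item instances whose minimum subsidy is arbitrarily close to $(\omega-1)V$. The proportional split needs no subsidy, so this is also a lower bound for our problem. With many agents, domination costs more than bare existence.

**Theorem 3.1.** *For every even $n$, there is an instance with additive goods and equal weights, and a fractional envy-free outcome without subsidy, such that every integral envy-free outcome dominating it has total subsidy at least $n(n-2)V/48$.*

*Proof.* Take $V=1$ and form $k=n/2$ pairs of agents. For $t=1,\dots,k$, let $M_t$ consist of $3^{k-t}$ items. Each is worth 1 to pair $t$, $1/3$ to pair $t+1$ (if $t<k$), and 0 to everyone else. Splitting each $M_t$ equally within pair $t$ is envy-free.

Consider an integral envy-free outcome that dominates this one. The agents in pair $t$ have the same valuation $v^t$, and hence the same utility, say $|M_t|/2+g_t$ with $g_t\ge0$. The items contribute at most $m$ to the sum of utilities, so the total subsidy is at least $2\sum_t g_t$.

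Let $t<k$ and let $j$ belong to pair $t$. Pair $t+1$ does not envy $j$, so its utility is at least that of $j$ minus $(v^t-v^{t+1})(X_j)$. With $M_0=\emptyset$, this gives
$$g_{t+1}-g_t\ge\tfrac13|M_t|-\tfrac23|X_j\cap M_t|-\tfrac13|X_j\cap M_{t-1}|.$$

Let $\nu_t$ count the items of $M_t$ held outside pair $t$, with $\nu_0=0$. Averaging over the two choices of $j$ gives
$$g_{t+1}-g_t\ge\frac{\nu_t}3-\frac{\nu_{t-1}}6=\frac{\nu_t-\nu_{t-1}}4+\frac{\nu_t+\nu_{t-1}}{12}.$$
If $\nu_t=\nu_{t-1}=0$, we instead choose the agent with fewer items of $M_t$. Since $|M_t|$ is odd, this gives $g_{t+1}-g_t\ge1/3$.

In both cases, $g_{t+1}-g_t\ge(\nu_t-\nu_{t-1})/4+1/12$. Summing yields $g_{t+1}\ge t/12$. The subsidy is therefore at least $k(k-1)/12=n(n-2)/48$. ∎

We now describe the algorithm. It takes a fractional outcome $(x,p)$ and a partition $\mathcal S$ of the agents into *clusters*. This section needs only $\mathcal S=\{N\}$, and Section 4 uses other partitions. For $S\in\mathcal S$ and $h\in N$, let
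$$U_h^S=\max_{j\in S}\frac{v_h(x_j)+p_j}{w_j}.$$

In the following *buy-back program*, agent $j$ keeps a vector $y_j\ge0$, sells a vector $t_{jk}\ge0$ at the prices $v_k$ for each $k\in N$, and receives money $r_j\ge0$. Write $z_j=y_j+\sum_k t_{jk}$. The program maximizes
$$\sum_{j\in N}\Big(v_j(y_j)+\sum_{k\in N}v_k(t_{jk})\Big)$$
subject to
$$\sum_{j\in S}(z_j,r_j)=\sum_{j\in S}(x_j,p_j)\qquad(S\in\mathcal S),\tag{2}$$
$$v_h(z_j)+r_j\le w_jU_h^S\qquad(j\in S\in\mathcal S,\ h\in N),\tag{3}$$
$$|t_{jk}|\le n\,w_j/w_k\qquad(j,k\in N).\tag{4}$$

The feasible region is compact and contains the point $y=x$, $t=0$, $r=p$. Merging $t_{jj}$ into $y_j$ preserves feasibility and the objective. So some optimal solution has $t_{jj}=0$ for all $j$, and in it each agent still has room to sell $n$ items at her own prices. The next lemma shows that this is enough room for rounding.

**Lemma 3.2.** *Given vectors $y_j\ge0$ with $\sum_j y_j\le\mathbf 1$, one can compute in polynomial time disjoint sets $K_j\subseteq M$ and vectors $d_j\ge0$ such that:*

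1. *the support of $K_j+d_j$ is contained in that of $y_j$;*
2. *$|d_j|\le n$, and $v_h(K_j+d_j)=v_h(y_j)$ for all $h,j$;*
3. *$\sum_j(|K_j|+|d_j|)\ge\sum_j|y_j|$.*

*Proof.* Maintain a set $N'$ of active agents, initially $N$, and their current vectors $y_j$. Consider the polytope of all $(y'_j)_{j\in N'}$ with
$$y'_j\ge0,\qquad \operatorname{supp}y'_j\subseteq\operatorname{supp}y_j,\qquad \sum_{j\in N'}y'_j\le\mathbf 1,\qquad v_h(y'_j)=v_h(y_j)\quad(h\in N).$$
Replace the current vectors by a vertex that maximizes $\sum_j|y'_j|$.

Let $F$ be the set of pairs $(j,o)$ with $0<y'_j(o)<1$. Let $I$ be the set of items that occur in $F$ and whose supply constraint is tight. At a vertex, the tight constraints determine the coordinates in $F$, so $|F|\le|I|+n|N'|$.

Each item of $I$ occurs in at least two pairs of $F$, and these coordinates sum to 1. Hence all coordinates in $F$ sum to at most $|F|-|I|\le n|N'|$. Some active agent $j$ therefore has fractional coordinates summing to at most $n$. Put $K_j=\{o:y'_j(o)=1\}$ and $d_j=y'_j-K_j$, deactivate $j$, and repeat.

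The remaining vectors vanish on $K_j$ and supports never grow, so the sets are disjoint. No step changes a value $v_h(y_j)$ or decreases the total mass of the active and finished vectors. This proves properties 1–3. There are $n$ linear programs, and their right-hand sides come from the input, so the running time is polynomial. ∎

**Algorithm 1 (Buy-Back Rounding).**

1. Compute an optimal solution $(y,t,r)$ of the buy-back program with all $t_{jj}=0$.
2. Apply Lemma 3.2 to $y$, obtaining $K_j$ and $d_j$.
3. Put $\tilde t_{jj}=d_j$, and $\tilde t_{jk}=t_{jk}$ for $k\ne j$.
4. Return the bundles $K_j$, the payments $\pi_j=r_j+\sum_k v_k(\tilde t_{jk})$, and the leftover set $L=M\setminus\bigcup_j K_j$.

Since $|d_j|\le n$, the vectors $\tilde t_{jk}$ satisfy (4). Writing $\tilde z_j=K_j+\sum_k\tilde t_{jk}$, we also have
$$v_h(\tilde z_j)=v_h(z_j)\qquad\text{for all }h,j.\tag{5}$$

**Proposition 3.3.** *For the bundles $K_j$, no cycle within a cluster has positive cost.*

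*Proof.* Let $C$ be a simple cycle within a cluster $S$. Take a small $\theta>0$ and put $\theta_j=\theta/w_j$. Each agent on $C$ passes a $\theta_j$ fraction of her *rounded* position to her predecessor. That is, for $j\in C$ and $i=j^+$, set
$$\begin{aligned}
y'_j&=y_j-\theta_j(K_j+d_j)+\theta_iK_i,\\
t'_{jk}&=(1-\theta_j)t_{jk}+\theta_i\tilde t_{ik},\\
r'_j&=(1-\theta_j)r_j+\theta_ir_i.
\end{aligned}$$
All other variables stay the same. By property 1 of Lemma 3.2, the new variables are nonnegative when $\theta$ is small enough.

We have $z'_j=z_j-\theta_j\tilde z_j+\theta_i\tilde z_i$. The changes in items and money cancel around $C$, so (2) holds. By (5),
$$v_h(z'_j)+r'_j=(1-\theta_j)\big(v_h(z_j)+r_j\big)+\theta_i\big(v_h(z_i)+r_i\big)\le(w_j-\theta)U_h^S+\theta U_h^S,$$
which is (3). Likewise, $|t'_{jk}|\le(w_j-\theta)n/w_k+\theta n/w_k$, which is (4). The new solution is feasible.

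We now compare objective values, by following the three things that agent $j$ passes on.

- The vectors $\theta_jt_{jk}$ are still sold at the prices $v_k$.
- The vector $\theta_jd_j$ was kept by $j$ and is now sold by $j^-$ at the prices $v_j$, so its contribution is unchanged.
- The vector $\theta_jK_j$ was kept by $j$ and is now kept by $j^-$.

By (1), the objective changes by exactly $\theta\operatorname{cost}(C)$. Optimality gives $\operatorname{cost}(C)\le0$. ∎

**Proposition 3.4.** *The output of Algorithm 1 satisfies the following, for all $h,j\in N$.*

*(i) $|\pi_j-r_j|\le w_jRV$.*

*(ii) $\big|v_h(K_j)+\pi_j-v_h(z_j)-r_j\big|\le w_jRV$.*

*(iii) $\sum_j(v_j(K_j)+\pi_j)\ge\sum_j(v_j(x_j)+p_j)$.*

*(iv) $|L|\le WR$.*

*Proof.* By (4), $\sum_k|\tilde t_{jk}|\le w_jR$, which gives (i). By (5), the difference in (ii) equals $\sum_k(v_k-v_h)(\tilde t_{jk})$, which gives (ii).

Since $v_j(K_j+d_j)=v_j(y_j)$, the left side of (iii) is the optimal value plus $\sum_j p_j$. The feasibility of $(x,p)$ gives (iii).

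Finally, property 3 of Lemma 3.2 and (2) give
$$|L|\le m-\sum_j|y_j|+\sum_j|d_j|=\sum_{j,k}|\tilde t_{jk}|\le WR.\qquad∎$$

These two propositions yield our first upper bound.

**Theorem 3.5.** *For additive valuations and arbitrary positive weights, let $(x,p)$ be a fractional $\varepsilon$-WEF outcome. One can compute in polynomial time an integral WEF outcome that dominates $(x,p)$ and has total subsidy at most*
$$\sum_i p_i+4n^2\omega^2V+\omega W\varepsilon.$$

*Proof.* Run Algorithm 1 with $\mathcal S=\{N\}$, so that $U_h^N=U_h$. Put
$$e_i=U_i+RV-\frac{v_i(K_i)+\pi_i}{w_i}.$$
By (3) and Proposition 3.4(ii), $(v_i(K_j)+\pi_j)/w_j\le U_i+RV$ for all $i,j$. Hence $e_i\ge0$ and $\operatorname{cost}(i,j)\le e_i$. By (iii) and the $\varepsilon$-WEF condition,
$$\sum_i w_ie_i\le W(RV+\varepsilon),\qquad\text{so}\qquad\sum_i e_i\le\omega(RV+\varepsilon).$$

By Proposition 3.3, Lemma 2.1(a) applies and gives $e_i\le\ell_i\le\omega(RV+\varepsilon)$. Pay agent $i$ the amount $\pi_i+w_i(\ell_i+RV)$, which is nonnegative by (i). This is a WEF outcome on $M\setminus L$. Since $\ell_i\ge e_i$, agent $i$ has utility at least $w_iU_i\ge v_i(x_i)+p_i$. By (i) and (2), the total subsidy is at most
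$$\sum_i p_i+(\omega+2)WRV+\omega W\varepsilon.$$

Next, give each item of $L$ to an agent who values it most, forming bundles $L_j$. Put
$$\lambda=\max\Big\{0,\ \max_j \frac{v_j(L_j)}{w_j}\Big\}\le\frac{|L|V}{w_{\min}},$$
and pay $j$ the amount $w_j\lambda-v_j(L_j)\ge0$. Agent $j$ values this bundle and payment at $w_j\lambda\ge0$, and nobody values them more. So this outcome on $L$ is WEF and has nonnegative utilities. It costs at most $(\omega+1)|L|V\le(\omega+1)WRV$.

The combination of the two outcomes is WEF, allocates every item, and dominates $(x,p)$. Its extra subsidy is at most $(2\omega+3)WRV+\omega W\varepsilon$. The bound follows from $\omega\ge2$ and $WR\le n^2\omega$. ∎

## 4 A Fixed Number of Agents

The second factor of $\omega$ in Theorem 3.5 has two sources. The program may impose a large loss on a light agent to gain a little per unit of weight for a heavy one. Also, a light agent may receive all the leftovers. We remove these effects in turn.

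A *package* is a pair $(z,r)$ of a nonnegative item vector and a nonnegative amount of money. Agent $i$ values it at $v_i(z)+r$. In an outcome $(x,p)$, the *package of agent $j$* is $(x_j,p_j)/w_j$.

**Lemma 4.1.** *For every $n$ there is a constant $\kappa_n$ with the following property. Let $(x,p)$ be a fractional $\varepsilon$-WEF outcome, and let $\mu>0$ satisfy $\mu\ge2\varepsilon$. Then there are a partition into clusters and a fractional outcome $(x',p')$ such that:*

1. *agents in the same cluster have the same package;*
2. *every agent prefers her package to that of any other cluster by at least $\mu$;*
3. *$(x',p')$ dominates $(x,p)$, and $\sum_i p'_i\le\sum_i p_i+\kappa_nW\mu$.*

*For fixed $n$, they can be computed in polynomial time.*

*Proof.* Let $a_j^0=(x_j,p_j)/w_j$. A *profile* is a tuple $a=(a_1,\dots,a_n)$ of packages in the convex hull of the $a_j^0$, with $\sum_j w_ja_j=\sum_j w_ja_j^0$. Giving $w_ja_j$ to each agent $j$ is then a fractional outcome with the original total subsidy. Write $\bar a_S=\sum_{j\in S}w_ja_j/w(S)$.

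For a package $(z,r)$ in the convex hull, let $s_i(z,r)=U_i-v_i(z)-r$. This function is affine and nonnegative. The *loss* of a profile $a$ is $\max_i s_i(a_i)$, so $a^0$ has loss at most $\mu/2$. Define
$$\sigma_{ij}=\frac2\mu\max\{s_i(a_j): a\text{ is a profile of loss at most }\mu\}.$$

If a profile $a$ has loss at most $\beta$, where $\beta\ge\mu$, then
$$s_i(a_j)\le\sigma_{ij}\beta.\tag{6}$$
Indeed, for $\eta=\mu/(2\beta)$, the profile $\eta a+(1-\eta)a^0$ has loss at most $\mu$. Hence $\eta\, s_i(a_j)\le\sigma_{ij}\mu/2$.

For $A\ge2$, let $G_A$ be the digraph on $N$ with an arc $(i,j)$ whenever $i\ne j$ and $\sigma_{ij}\le A$. Put $f(k)=(4^{k-1}-1)/3$.

*Claim. If $S$ induces a strongly connected subgraph of $G_A$, and $a$ has loss at most $\beta$ with $\beta\ge\mu$, then $s_i(\bar a_S)\le A^{f(|S|)}\beta$ for all $i\in S$.*

We use induction on $|S|$, for all $A$, $a$ and $\beta$ at once. The case $|S|=1$ is immediate. Otherwise, let $l$ be an agent of least weight in $S$, and let $S'=S\setminus\{l\}$.

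We first show that $S'$ is strongly connected in $G_{A^2}$. It suffices to prove $\sigma_{hj}\le A^2$ whenever $(h,l)$ and $(l,j)$ are arcs of $G_A$ within $S$. Choose a simple cycle of $G_A$ within $S$ that uses $(l,j)$. Given any profile $b$ of loss at most $\mu$, replace the package of each $i$ on the cycle by
$$b_i+\frac{w_l}{w_i}(b_{i^+}-b_i).$$
As $w_l\le w_i$, the result is a profile. Its loss is at most $A\mu/2$, by the definition of $\sigma$ and since $A\ge2$. In it, agent $l$ holds $b_j$. Applying (6) to the arc $(h,l)$ gives $s_h(b_j)\le A^2\mu/2$. Thus $\sigma_{hj}\le A^2$.

Now put $B=A^{2f(|S|-1)}$. In the profile $a$, replace every package in $S'$ by $\bar a_{S'}$. By induction, the new loss is at most $B\beta$. Choose arcs $(h,l)$ and $(l,j)$ of $G_A$ with $h,j\in S'$, possibly equal. By (6), both $s_h(a_l)$ and $s_l(\bar a_{S'})$ are at most $AB\beta$.

With $\gamma=w(S')/w(S)$, give $l$ and $h$, respectively, the packages
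$$a_l+\gamma(\bar a_{S'}-a_l)=\bar a_S\qquad\text{and}\qquad \bar a_{S'}+\gamma\frac{w_l}{w_h}(a_l-\bar a_{S'}).$$
This is a profile of loss at most $AB\beta$, so $s_l(\bar a_S)\le AB\beta$. Its weighted average over $S'$ is $\bar a_S$. A second use of the induction hypothesis gives $s_i(\bar a_S)\le AB^2\beta$ for $i\in S'$. Since $AB^2=A^{f(|S|)}$, the claim follows.

*Choosing the clusters.* Put $A_1=2$ and $A_{t+1}=4n^4A_t^{4^n}$. As $t$ grows, the strongly connected components of $G_{A_t}$ can only merge. So for some $t\le n$, the graphs $G_{A_t}$ and $G_{A_{t+1}}$ have the same components. These are the clusters. Number them $S_1,S_2,\dots$ so that $G_{A_{t+1}}$ has no arc from $S_k$ to $S_{k'}$ when $k<k'$. Put $D=A_t^{4^n}$.

For each of the $n^2$ pairs $(i,j)$, take a profile attaining the maximum in the definition of $\sigma_{ij}$, and let $a$ be their average. It has loss at most $\mu$, and $s_i(a_j)\ge\sigma_{ij}\mu/(2n^2)$ for all $i,j$.

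Let $i\in S_k$. The claim gives $s_i(\bar a_{S_k})\le D\mu$. If $k'>k$ and $j$ is an agent of greatest weight in $S_{k'}$, then
$$s_i(\bar a_{S_{k'}})\ge\frac{s_i(a_j)}n\ge\frac{A_{t+1}\mu}{2n^3}=2nD\mu.$$

Let the package of every agent in $S_k$ be $\bar a_{S_k}$ plus $2kD\mu$ in money. An agent $i\in S_k$ then values:

- her own package at no less than $U_i+(2k-1)D\mu$;
- that of an earlier cluster at no more than $U_i+(2k-2)D\mu$;
- that of a later cluster at no more than $U_i$.

Since $1\le D\le A_{n+1}$, properties 1–3 hold with $\kappa_n=2nA_{n+1}$. The construction solves $n^2$ linear programs and compares their values with constants that depend only on $n$. ∎

The second lemma spreads the leftovers roughly in proportion to the weights.

**Lemma 4.2.** *Every set $L$ of items has an integral WEF outcome with nonnegative utilities and total subsidy at most $3(|L|+2^{n+1}\omega)V$. For fixed $n$, it can be computed in polynomial time.*

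*Proof.* Define the concave function
$$\psi(s)=\frac{|L|}{W}s+\frac2{w_{\min}}\sum_{T\subseteq N}\min\{s,w(T)\}.$$
For an allocation $(L_i)$ of $L$, write $k_i=|L_i|$ and $k(S)=\sum_{i\in S}k_i$, and call $\lambda_i=k_i/w_i$ the *load* of $i$. The allocation is *admissible* if $k(S)\le\psi(w(S))$ for all $S\subseteq N$.

Any allocation with all $k_i\le\lceil w_i|L|/W\rceil$ is admissible, because the term $T=N$ contributes at least $|S|$. In an admissible allocation, every load is at most
$$\Lambda=\frac{|L|}W+\frac{2^{n+1}}{w_{\min}}.$$

If $\lambda_i<\lambda_j$, then raising $k_i$ by one and lowering $k_j$ by one preserves admissibility. Only sets $S$ with $i\in S$ and $j\notin S$ need checking. For $s=w(S)$, we have
$$k(S)\le\frac{w_jk(S\setminus\{i\})+w_ik(S\cup\{j\})}{w_i+w_j}\le\frac{w_j\psi(s-w_i)+w_i\psi(s+w_j)}{w_i+w_j}\le\psi(s)-1.$$
The first inequality uses $\lambda_i<\lambda_j$. For the last, every term of $\psi$ is concave, and the term $T=S$ falls short of its value at $s$ by $\frac2{w_{\min}}\cdot\frac{w_iw_j}{w_i+w_j}\ge1$.

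Choose an admissible allocation maximizing $\sum_i v_i(L_i)$. For fixed $n$, it can be found by solving a minimum-cost flow problem for each admissible size vector.

Suppose a simple cycle $C$ has positive cost. For each $j\in C$ with $L_j\ne\emptyset$, choose $o_j\in L_j$ maximizing $\delta_j=v_{j^-}(o_j)-v_j(o_j)$. Put $\delta_j=0$ if $L_j=\emptyset$. By (1),
$$0<\sum_{j\in C}\lambda_j\delta_j=\int_0^\infty\sum_{j\in C:\ \lambda_j>\tau}\delta_j\,d\tau.$$
So for some $\tau\ge0$, the set $J=\{j\in C:\lambda_j>\tau\}$ has $\sum_{j\in J}\delta_j>0$.

If $J=C$, passing each $o_j$ to $j^-$ keeps all sizes and raises the welfare. Otherwise, some maximal run of consecutive agents of $J$ has a positive sum of $\delta_j$. Pass $o_j$ to $j^-$ for each $j$ in that run. The last agent of the run, whose load exceeds $\tau$, loses one item. The agent preceding the run, whose load is at most $\tau$, gains one. All other sizes are unchanged. In both cases we obtain a better admissible allocation, a contradiction.

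Thus no cycle has positive cost. With zero payments, every arc costs at least $-2\Lambda V$, so Lemma 2.1(b) gives $0\le\ell_i\le2\Lambda V$. The payments $w_i(\ell_i+\Lambda V)$ make the outcome WEF and all utilities nonnegative. They sum to at most $3W\Lambda V$, which is the stated bound. ∎

**Theorem 4.3.** *For every $n$ there is a constant $c_n$ such that the following holds for additive valuations and arbitrary positive weights. Every fractional $\varepsilon$-WEF outcome $(x,p)$ is dominated by an integral WEF outcome with total subsidy at most*
$$\sum_i p_i+c_n(\omega V+W\varepsilon).$$
*For fixed $n$, this outcome can be computed in polynomial time. For $\varepsilon=0$, the worst-case bound is optimal up to a factor $2c_n$ for every weight vector.*

*Proof.* Apply Lemma 4.1 with $\mu=4RV+2\varepsilon$. Run Algorithm 1 on the resulting outcome $(x',p')$ and clusters.

Now $U_h^S$ is the value to $h$ of the common package of $S$. Summing (3) over $j\in S$ and comparing with (2) shows that every constraint (3) is tight. By Proposition 3.4(ii),
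$$\left|\frac{v_h(K_j)+\pi_j}{w_j}-U_h^S\right|\le RV\qquad(j\in S,\ h\in N).\tag{7}$$
Hence arcs within a cluster cost at least $-2RV$. Arcs between clusters cost at most $2RV-\mu\le-2RV$.

By Proposition 3.3, we may apply Lemma 2.1(b) within each cluster, obtaining $0\le\ell_i\le2RV$. Pay agent $i$ the amount $\pi_i+w_i(\ell_i+RV)$, which is nonnegative by Proposition 3.4(i). No envy remains within a cluster. The cost of an arc between clusters rises by at most $2RV$, so it stays nonpositive. By (7), every agent has at least her utility in $(x',p')$. The payments sum to at most $\sum_i p'_i+4WRV$.

Combine this outcome with the one that Lemma 4.2 gives for $L$. Since $|L|\le WR$, the subsidy added to that of $(x,p)$ is at most
$$\kappa_nW(4RV+2\varepsilon)+7WRV+3\cdot2^{n+1}\omega V.$$
As $WR\le n^2\omega$, this has the required form. Optimality follows from the lower bound $(\omega-1)V\ge\omega V/2$ recalled at the start of Section 3. ∎

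## 5 Limited Budgets and Approximate WEF

Let $\Delta=4n^2\omega^2V$. For fixed $n$, one may instead take $\Delta=c_n\omega V$.

**Corollary 5.1.** *For additive valuations and arbitrary positive weights, the following can be computed in polynomial time.*

1. *Given a target utility for each agent, an integral WEF outcome that meets all targets, with total subsidy at most $\Delta$ above the minimum possible.*
2. *Given a budget $b\ge0$, an integral WEF outcome with total subsidy at most $b+\Delta$ and with $\sum_i v_i(X_i)\ge\mathrm{OPT}(b)-\Delta$. Here $\mathrm{OPT}(b)$ is the largest such sum over WEF outcomes with total subsidy at most $b$.*

*In both parts, the benchmark ranges over fractional as well as integral WEF outcomes.*

*Proof.* Both fractional problems are linear programs. They are feasible, because items and money can be split in proportion to the weights. Apply Theorem 3.5 or 4.3 to an optimal solution $(x,p)$, obtaining $(X,q)$. Part 1 is immediate. For part 2, domination gives
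$$\sum_i v_i(X_i)\ge\sum_i v_i(x_i)-\Big(\sum_i q_i-\sum_i p_i\Big)\ge\mathrm{OPT}(b)-\Delta.\qquad∎$$

An allocation of goods is WEF$(1,1)$ if any weighted envy of $i$ towards $j$ can be removed by moving one item from $j$ to $i$. This class contains all WEF1 and all WEF$(x,y)$ allocations (Chakraborty et al., 2021, 2022). The next result is a weighted counterpart, for additive goods, of the conversion of Kawase et al.

**Corollary 5.2.** *For additive goods and arbitrary positive weights, any WEF$(1,1)$ allocation can be converted in polynomial time into an integral WEF outcome that dominates it. The total subsidy is at most $(4n^2+2)\omega^2V$, or at most $3c_n\omega V$ for fixed $n$.*

*Proof.* With zero subsidies, the allocation is $\varepsilon$-WEF for $\varepsilon=2V/w_{\min}$. Apply Theorem 3.5 or 4.3. ∎

**Remark 5.3 (Additivity cannot be dropped).** Take two agents with $w_1<w_2$. For nonempty $X$, let $v_1(X)=|X|$ and $v_2(X)=|X|+\delta$, where $\delta>0$ is arbitrarily small. Both valuations are submodular. If agent 1 receives anything, the cycle between the agents costs at least $\delta/w_1-\delta/w_2>0$. So every WEF outcome gives all items to agent 2 and pays agent 1 at least $mw_1/w_2$.

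## 6 Future Work

For additive valuations and fixed $n$, the worst-case cost of dominating a fractional WEF outcome is $\Theta(\omega V)$. We have not determined its dependence on $n$. Our proof gives $c_n=2^{2^{O(n^2)}}$, whereas Theorem 3.1 forces only $c_n=\Omega(n)$. The main open question is whether an extra subsidy of $\mathrm{poly}(n)\,\omega V$ always suffices and can be attained in polynomial time.

## References

- J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics* 3, 1981.
- J. Brustle, J. Dippel, V. V. Narayan, M. Suzuki and A. Vetta. One dollar each eliminates envy. *EC*, 2020.
- M. Chakraborty, A. Igarashi, W. Suksompong and Y. Zick. Weighted envy-freeness in indivisible item allocation. *ACM Transactions on Economics and Computation* 9, 2021.
- M. Chakraborty, E. Segal-Halevi and W. Suksompong. Weighted fairness notions for indivisible items revisited. *AAAI*, 2022.
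- V. Conitzer, Z. Feng, D. C. Parkes and E. Sodomka. Welfare-preserving ε-BIC to BIC transformation with negligible revenue loss. *WINE*, 2021. arXiv:2007.09579.
- J. Garg, E. Sharma and X. Wu. Tight subsidy bounds for weighted proportional allocation of mixed manna. arXiv:2609.15208, 2026.
- D. Halpern and N. Shah. Fair division with subsidy. *SAGT*, 2019.
- Y. Kawase, K. Makino, H. Sumita, A. Tamura and M. Yokoo. Towards optimal subsidy bounds for envy-freeable allocations. *AAAI*, 2024. arXiv:2308.11230.
- N. Klein Elmalem, H. Aziz, R. Gonen, X. Huang, K. Kimura, I. Saha, E. Segal-Halevi, Z. Sun, M. Suzuki and M. Yokoo. Whoever said money won't solve all your problems? Weighted envy-free allocation with subsidy. arXiv:2502.09006, 2025.
- X. Lu, S. Mackenzie and M. Suzuki. Optimal subsidy bounds for goods and chores: One dollar each suffices. arXiv:2607.10089, 2026.
- V. V. Narayan, M. Suzuki and A. Vetta. Two birds with one stone: Fairness and welfare via transfers. *SAGT*, 2021. arXiv:2106.00841.
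- S. Panchapakesan and R. Vaish. Best-of-both-worlds fair division via subsidies. arXiv:2610.14994, 2026.
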